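# Exact Finite-Sample Efficiency Bounds for Inference with Unstructured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When ground truth is annotated for part of a corpus and imputed for the rest, debiased estimators of a mean attain the semiparametric efficiency bound in the limit, provided that the imputation function is consistent. This paper replaces that limit with an exact finite-sample result. Suppose that $m$ of $n$ instances are annotated at random, that the classical efficient variance is at most $v$, and that a black-box learner has learning curve at most $r$. We show that the minimax mean squared error over all estimators equals $v/n+(1/m-1/n)\,r^\star$, where $1/r^\star$ is the value of an explicit linear program. The formula holds for every sample size and every curve, and an unbiased estimator attains it. For an arbitrary known annotation score $\pi$, we show that each label can be reused for training with probability $1/(2-\pi)$ at no cost in variance, and that no estimator can guarantee this at a higher probability. These results require no strong overlap and no consistency or stability of the learner. Asymptotically efficient inference follows whenever the average of the fitted imputation functions is consistent and the errors of the individual fits stay bounded.

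## 1 Introduction

Social scientists who measure a concept in texts or images usually have a large corpus and a small annotation budget. The annotations serve two purposes. They train a model that imputes the concept for the rest of the corpus, and they correct the bias of that model. How precise can the resulting estimate be, and how should the annotations be shared between the two tasks?

Carlson and Dell (2025) give an asymptotic answer within their Missing At Random Structured Data (MARS) framework. Their Theorem 1, on which their other theorems build, concerns the augmented inverse probability weighted (AIPW) estimator of a mean, computed on a held-out sample. It shows that the estimator is asymptotically normal with the efficient variance $V$ if the annotation score is known and bounded away from zero and one, and if the imputation function is consistent in mean square.

Imputation error disappears from this limit, yet it can dominate in applications. If a text determines its label, then $V/n$ is the variance of a fully annotated corpus, however few annotations are collected. The entire cost of incomplete annotation then lies in the term that the limit discards.

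This paper determines that term. It makes three contributions.

First, we find the exact finite-sample efficiency bound under completely random annotation (Theorem 1). With $m$ annotations among $n$ instances, $V\le v$, and imputation error at most $r(k)$ after training on $k$ labels, the minimax mean squared error is
$$\frac vn+\Big(\frac1m-\frac1n\Big)r^\star .$$
The effective imputation error $r^\star$ is an explicit functional of the curve $r$. The lower bound covers all estimators, including biased ones. For power-law curves that decay no faster than $1/k$, $r^\star$ is the error of a model trained on about $m/(2-\pi)$ labels, where $\pi=m/n$.

Second, we treat arbitrary known annotation scores. We give an unbiased estimator with variance at most $(V+R)/n$, where $R$ is the weighted error of a learner that receives each label with probability $1/(2-\pi(X))$ (Theorem 2). This is the variance that AIPW would have if an equally accurate model had been trained on free external data. The closest earlier bound has coefficient 2 on the error of a learner that receives half of the labels (Mou et al., 2022). The probability $1/(2-\pi(X))$ cannot be raised on any set of positive probability, whatever the estimator (Theorem 3).

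Third, we obtain the efficient normal limit of Carlson and Dell at the full sample size, without strong overlap, and without requiring any individual fit to be consistent (Theorem 4).

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 derives the exact bound, Section 5 turns to general annotation scores, and Section 6 gives two extensions. Section 7 closes with limitations. Proofs are in the Appendix.

## 2 Literature

**Semiparametric inference.** AIPW and its efficiency theory go back to Robins et al. (1994). Cross-fitting recovers the full sample size for consistent learners (Wager et al., 2016; Chernozhukov et al., 2018), including when the annotated share vanishes (Zhang et al., 2023). Robins and Ritov (1997) show that the efficiency gain cannot be uniform without restrictions on the regression function.

**Finite-sample efficiency.** The closest work is Mou et al. (2022). Their Theorem 1 bounds the mean squared error of two-fold cross-fitting by $(V+2R_{1/2})/n$, where $R_{1/2}$ is the $1/\pi$-weighted error of a learner trained on half of the data. They also prove local minimax lower bounds for function classes, up to constant factors, and name sharp constants as a direction for future work. We obtain the exact constant in a model defined by a learning curve. Su et al. (2023) give finite-sample guarantees by thinning the sampling indicators, a device related to the one used in Section 5.

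**Inference with black-box predictions.** Prediction-powered inference (Angelopoulos et al., 2023) has been extended to learned predictors by Zrnic and Candès (2024), Lee and Kim (2026), and Chernozhukov et al. (2026). An et al. (2026) develop related results for surveys. These papers give first-order asymptotic theory. Wang et al. (2025) use a scaling law for the residual variance to choose a single split between training and correction. Minimax theory based only on a learner's accuracy was introduced by Balakrishnan et al. (2023). That literature studies rates of convergence when the nuisance functions are unknown (e.g., Gu, 2026; Hu and Simchi-Levi, 2026).

**Averaging over splits.** Averaging an unbiased estimator over training subsamples is not our idea. The estimator in Section 5 is an instance of the subsampling Rao–Blackwell method of Sanguiao Sande and Zhang (2020), and the one in Section 4 is a close variant. Wu and Gagnon-Bartsch (2018) use out-of-bag predictions similarly. Sanguiao Sande and Zhang leave open how to choose the subsampling scheme efficiently, and our results give a minimax answer. Soloff et al. (2024) show that subsample averaging stabilizes arbitrary algorithms. Our proofs use three standard tools: the Hoeffding (1948) decomposition, Fourier expansions on product spaces (O'Donnell, 2014), and secret sharing (Shamir, 1979).

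## 3 Missing Structured Data with a Black-Box Learner

### 3.1 Modeling Annotation and Imputation

An instance consists of covariates $X$, unstructured data $U$, a real-valued ground truth $M^*$, and an annotation indicator $A$. The researcher observes $\tilde X:=(X,U)$, $A$, and $M:=AM^*$. The estimand is $\theta:=E[M^*]$. We write
$$\mu(\tilde x):=E[M^*\mid \tilde X=\tilde x],\qquad \sigma^2(\tilde x):=\mathrm{Var}(M^*\mid \tilde X=\tilde x).$$

A *learner* $\mathcal A$ is a measurable rule that turns a finite, unordered collection $S$ of annotated instances into an imputation function $\hat\mu_S$. A randomized or order-dependent procedure is covered by averaging its output over seeds and orderings. By Jensen's inequality, this cannot increase any error measure used below.

### 3.2 Assumptions

**Assumption 1** (Missing at random structured data). *The $n$ instances are iid, $E[M^{*2}]<\infty$, and $(U,M^*)\perp\!\!\!\perp A\mid X$.*

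**Assumption 2** (Known annotation score). *The score $\pi(x):=P(A=1\mid X=x)$ is known, and $0<\pi(x)<1$.*

The score may approach zero and may depend on $n$. With $\omega(x):=(1-\pi(x))/\pi(x)$, the classical efficiency bound is
$$V:=\mathrm{Var}(M^*)+E[\omega(X)\sigma^2(\tilde X)].$$

### 3.3 Learning Curves

In place of a consistency assumption, we keep track of the learner's error at each training size.

**Definition 1.** Let $S$ consist of $k$ iid draws from the law $P$ of $(\tilde X,M^*)$, and let $\tilde X_0$ be a further independent draw. The *learning curve* is
$$r_P(k):=E\Big[\mathrm{Var}\big(\hat\mu_S(\tilde X_0)-\mu(\tilde X_0)\,\big|\,S\big)\Big].$$

This is at most the usual mean squared error. It ignores constant offsets, which cancel in the estimators of the next section.

## 4 The Finite-Sample Efficiency Bound

In this section the annotation score is constant. We condition on the number $m$ of annotations, with $1\le m<n$, and number the annotated instances $1,\dots,m$. The pairs $(\tilde X_i,M_i^*)$ remain iid from $P$. We set $\pi=m/n$, including in the definition of $V=V(P)$.

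Fix $v\in(0,\infty)$ and $r:\{0,\dots,m\}\to(0,\infty]$ with $r(0)\le v$, and consider the model
$$\mathcal P(\mathcal A,v,r):=\{P:\ V(P)\le v,\ \ r_P(k)\le r(k)\text{ for }0\le k\le m\}.$$
The value $r(k)=\infty$ means that nothing is known at size $k$. The condition $r(0)\le v$ costs nothing, because an untrained learner can output a constant.

### 4.1 Effective Imputation Error

Let $\alpha:=(n-m-1)/n$. Draw $Q$ uniformly from $(0,1)$, and then draw $K\sim\mathrm{Binomial}(m-1,Q^\alpha)$. The binomial moments of $K$ are
$$\gamma_j:=E\binom Kj=\frac{1}{1+\alpha j}\binom{m-1}{j}.$$
Call a sequence $p$ on $\{0,\dots,m\}$ *absolutely monotone* if $p(k)=\sum_{j=0}^m\beta_j\binom kj$ with all $\beta_j\ge0$. Equivalently, $p$ and all of its forward differences are nonnegative.

**Definition 2.** The *effective imputation error* $r^\star$ is given by
$$\frac1{r^\star}:=\min\big\{E[p(K)]:\ p\text{ absolutely monotone},\ p\ge 1/r\big\}. \tag{1}$$

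This linear program in $\beta$ is feasible, and its value is at least $1/r(0)>0$. By linear programming duality,
$$\frac1{r^\star}=\max\Big\{\sum_{k=0}^m\frac{w_k}{r(k)}:\ w\ge0,\ \ \sum_{k=0}^m w_k\binom kj\le\gamma_j\text{ for }0\le j\le m\Big\}. \tag{2}$$
Since $\gamma_m=0$, every feasible $w$ has $w_m=0$.

### 4.2 The Minimax Estimator

For $k<m$, average a bias-corrected estimate over all training sets $S\subseteq\{1,\dots,m\}$ of size $k$:
$$\hat\theta_k:=\frac1m\sum_{i\le m}M_i+\frac{1-\pi}{\binom mk}\sum_{|S|=k}\Big[\frac1{n-m}\sum_{i>m}\hat\mu_S(\tilde X_i)-\frac1{m-k}\sum_{i\le m,\ i\notin S}\hat\mu_S(\tilde X_i)\Big].$$
Let $w$ solve (2), and combine training sizes as
$$\hat\theta:=\sum_{k<m}\nu_k\hat\theta_k,\qquad \nu_k:=\frac{r^\star w_k}{r(k)}.$$
The weights $\nu_k$ are nonnegative and sum to one.

**Theorem 1.** *Let $1\le m<n$, and let $v$ and $r$ be as above.*

*(a) For every learner and every $P$ with $E[M^{*2}]<\infty$ and $r_P\le r$, the estimator $\hat\theta$ is unbiased and*
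$$\mathrm{Var}(\hat\theta)\le\frac{V(P)}n+\Big(\frac1m-\frac1n\Big)r^\star .$$

*(b) No estimator has a better guarantee. Already for $U$ taking values in $\mathbb R$,*
$$\sup_{\mathcal A}\ \inf_T\ \sup_{P\in\mathcal P(\mathcal A,v,r)}E_P\big[(T-\theta)^2\big]=\frac vn+\Big(\frac1m-\frac1n\Big)r^\star ,$$
*where $T$ ranges over all estimators and may depend on $\mathcal A$, $v$, and $r$.*

Intuitively, reusing labels is costly because the error that instance $i$ induces at $i'$ can be correlated with the error that $i'$ induces at $i$. An interaction among $j+1$ instances can be counted up to $j+1$ times. Averaging over training sets damps such interactions, and the constraints in (2) state how much damping is needed at each order. The proof of (b) constructs distributions in which all of these correlations occur at once and no estimator can remove them.

### 4.3 Optimal Training Size

Let $k^\star:=E[K]=(m-1)/(1+\alpha)$, which is close to $m/(2-\pi)$.

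**Corollary 1.**

*(i) If $1/r$ is nondecreasing and concave, then $1/r^\star$ is the linear interpolation of $1/r$ at $k^\star$. Moreover, for a learning curve of any shape with $r_P(\lfloor k^\star\rfloor)<\infty$,*
$$\mathrm{Var}(\hat\theta_{\lfloor k^\star\rfloor})\le \frac Vn+\Big(\frac1m-\frac1n\Big)r_P(\lfloor k^\star\rfloor).$$

*(ii) If $1/r$ is absolutely monotone, then $1/r^\star=E[1/r(K)]$.*

*(iii) If $r(0)=v$, $r(k)\le v$ for one $k\in\{1,\dots,m-1\}$, and $r=\infty$ elsewhere, then*
$$\frac1{r^\star}=\frac1v+\frac1{\Lambda_k}\Big(\frac1{r(k)}-\frac1v\Big),\qquad \Lambda_k:=\max_{0\le j\le k}\frac{1}{\gamma_j}\binom kj .$$

For example, let $r(k)=c(k+1)^{-d}$ and $m\to\infty$. If $0<d\le1$, then $r^\star\sim c(2-\pi)^d/m^d$, and the estimator $\hat\theta_{\lfloor k^\star\rfloor}$ attains this without knowledge of $c$ or $d$. If $d\ge2$ is an integer, then $r^\star\sim c(1+d(1-\pi))/m^d$.

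**Remark 1** (Cross-fitting with many folds). Consider any procedure that calls the learner only on training sets of size $k$. Its worst-case risk over pairs $(\mathcal A,P)$ is at least the bound given by (iii), even if the whole curve is restricted. To see this, take a nearly worst pair for (iii) and redefine the learner to output $\mu$ at every other size. The procedure's risk does not change.

For ten-fold cross-fitting with $1\ll m\ll n$, we have $\Lambda_k\to\max_j(1+j)(0.9)^j\approx3.87$. When $r(k)\propto1/(k+1)$ and $r(k)\ll v$, its worst-case effective error is therefore at least about $3.87\,r(0.9m)$. The optimum is about $1.8\,r(0.9m)$.

## 5 General Annotation Scores

We now return to Assumptions 1 and 2 with an arbitrary score.

### 5.1 Reusing Annotations

Write $\pi_i=\pi(X_i)$. The estimator is computed in three steps.

1. **Draw a training set.** Independently retain each annotated instance with probability $1/(2-\pi_i)$. Set $B_i=1$ for retained instances and $B_i=0$ for all others. Fit $\hat\mu$ on the retained instances.
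2. **Form pseudo-outcomes.** Compute
$$B_iM_i+(1-B_i)\Big[\hat\mu(\tilde X_i)+\frac{2A_i}{\pi_i}\big(M_i-\hat\mu(\tilde X_i)\big)\Big].$$
3. **Average.** Let $\hat\psi_i$ be the mean pseudo-outcome of instance $i$ over $G$ independent draws. Report $\hat\theta^{(G)}:=n^{-1}\sum_i\hat\psi_i$.

The case $G=\infty$ denotes the exact expectation over draws.

Let $\hat\mu_{-i}$ be the fit on the retained instances other than $i$. Let $\bar\mu_{-i}$ be its expectation over draws given the data, which we call the ensemble. Their weighted errors are
$$R:=E\big[\omega(X_1)(\hat\mu_{-1}-\mu)^2(\tilde X_1)\big],\qquad \bar R:=E\big[\omega(X_1)(\bar\mu_{-1}-\mu)^2(\tilde X_1)\big]\le R .$$

**Theorem 2.** *Under Assumptions 1 (missing at random structured data) and 2 (known annotation score), for every $n$ and every learner with $V+R<\infty$, the estimator $\hat\theta^{(G)}$ is unbiased and*
$$n\,\mathrm{Var}(\hat\theta^{(G)})\le\Big(1+\frac1G\Big)(V+R).$$
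*For $G=\infty$, with the convention that the minimum is zero if $\bar R=0$,*
$$n\,\mathrm{Var}(\hat\theta^{(\infty)})\le V+\min\Big\{R,\ \bar R\big(1+\log_2(R/\bar R)\big)\Big\}.$$

Could another estimator match a learner that sees more of the labels? For a measurable retention rule $t(x)\in[0,1]$, define $R(t)$ as $R$ was defined, with each annotated instance retained with probability $t(X_i)$. If $t\le1/(2-\pi)$, then the bound $V+R(t)$ is attainable by Theorem 2, since the learner can discard labels at random. The converse also holds.

**Theorem 3.** *Fix any law of $X$, any score satisfying Assumption 2, and any rule $t$ with $P\big(t(X)>1/(2-\pi(X))\big)>0$. There is $C>1$ such that, for every sufficiently large $n$, some learner has the following property. Every estimator $T$ satisfies*
$$n\,E\big[(T-\theta)^2\big]>V+C\,R(t)$$
*at some distribution that obeys Assumption 1 and has the given law of $X$ and the given score.*

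### 5.2 Efficient and Robust Inference

To allow a misspecified learner, let $f$ be any function of $\tilde X$, and define
$$\psi_i^f:=f(\tilde X_i)+\frac{A_i}{\pi_i}\big(M_i-f(\tilde X_i)\big),\qquad V_f:=\mathrm{Var}(\psi_i^f)=V+E\big[\omega(X)(f-\mu)^2(\tilde X)\big].$$
Define $R_f$ and $\bar R_f$ by replacing $\mu$ with $f$ in $R$ and $\bar R$. Let $\hat V:=n^{-1}\sum_i(\hat\psi_i-\hat\theta^{(G)})^2$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with the distribution, the score, the learner, and $f$ allowed to depend on $n$. Suppose that $0<V_f<\infty$ and that the variables $(\psi_i^f-\theta)/\sqrt{nV_f}$ satisfy Lindeberg's condition. If $R_f=O(V_f)$, $\bar R_f=o(V_f)$, and $G\to\infty$, then*
$$\frac{\sqrt n\,(\hat\theta^{(G)}-\theta)}{\sqrt{V_f}}\underset{d}{\to}N(0,1),\qquad \frac{\hat V}{V_f}\underset{p}{\to}1 .$$

For a fixed distribution with $0<V<\infty$ and $f=\mu$, Lindeberg's condition is automatic. The estimator is then efficient as soon as $R$ stays bounded and the ensemble is consistent. The assumptions of Carlson and Dell are a special case: with a score bounded away from zero, a learner that is consistent when trained on the annotated part of a random half of the data gives $R(1/2)\to0$.

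## 6 Extensions

### 6.1 Regression and Causal Estimands

Let $Z$ be a function of $\tilde X$, such as a regressor, an instrument, or a group indicator. The proof of Theorem 2 is unchanged if each instance's error is multiplied by $Z_i$. For a fixed distribution, it gives
$$\frac1n\sum_iZ_i(\hat\psi_i-\psi_i^\mu)=o_p(n^{-1/2}),$$
provided that $E[Z^2\omega\sigma^2]<\infty$, that $G\to\infty$, and that $R=O(1)$ and $\bar R\to0$ when $\omega$ is replaced by $Z^2\omega$.

A smooth function of such averages and of fully observed averages therefore has the same first-order expansion as its oracle version. This covers linear regression, linear instrumental variables, and the differences of group means that arise in difference-in-differences and local randomization designs.

### 6.2 A Fixed Corpus

Inequality (5) in the Appendix uses only the randomness of annotation and retention. For any fixed corpus that is annotated independently across instances, it yields
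$$E\Big[\Big(\hat\theta^{(\infty)}-\frac1n\sum_iM_i^*\Big)^2\Big]\le\frac1{n^2}\sum_i\omega(X_i)\,E\big[(M_i^*-\hat\mu_{-i}(\tilde X_i))^2\big].$$
Equality occurs in a familiar situation. Suppose that the score is constant and that every article appears twice, as with reprinted news. The learner copies the label of an article's twin when it has seen that label, and otherwise outputs zero. Only interactions of orders zero and one then appear, with symmetric coefficients, so every step of (5) is an equality.

## 7 Conclusion

The efficiency of debiased inference has an exact finite-sample description. Under completely random annotation, the cost of learning the imputation function is $(1/m-1/n)r^\star$, and averaging over training subsamples attains it. For concave precision curves the prescription is simple: train on a share of about $1/(2-\pi)$ of the labels, and average over many draws.

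Three limitations remain. First, for varying scores we identify the largest retention rule that is free of cost, but we do not give the minimax risk for every learning curve. Second, the lower bounds are worst cases over learners and use real-valued labels that carry information about other instances. Smaller risks may be possible for binary labels or for a learner known to be stable. Third, while the variance bounds hold for all learners, the normal confidence intervals require the ensemble to settle near some function, which need not be the correct one.

## References

An, Z., M. Dagdoug, D. Haziza, and Y. Tillé (2026): "Agnostic Model-Assisted Estimation with Machine Learning for Survey Data," ArXiv:2609.10904.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382, 669–674.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," ArXiv:2305.04116.

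Carlson, J. and M. Dell (2025): "A Unifying Framework for Robust and Efficient Inference with Unstructured Data," version of March 20, 2025; revised as ArXiv:2505.00282.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., J. Li, A. Ni, A. Hortaçsu, and B. Zhang (2026): "Design-Based Inference with AI Predictions," ArXiv:2611.39336.

Gu, Y. (2026): "Optimal use of a black-box learner in semiparametric estimation," ArXiv:2607.21541.

Hoeffding, W. (1948): "A Class of Statistics with Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

Hu, H. and D. Simchi-Levi (2026): "Sharp Structure-Agnostic Minimax Risk for Partial Linear Models," ArXiv:2609.07997.

Lee, S. Y. and J. K. Kim (2026): "Statistical Optimality of Prediction-Powered Inference," ArXiv:2606.08730.

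Mou, W., M. J. Wainwright, and P. L. Bartlett (2022): "Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency," ArXiv:2209.13075.

O'Donnell, R. (2014): *Analysis of Boolean Functions*, Cambridge University Press.

Robins, J. M. and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16, 285–319.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

Sanguiao Sande, L. and L.-C. Zhang (2020): "Design-unbiased statistical learning in survey sampling," ArXiv:2003.11423.

Shamir, A. (1979): "How to share a secret," *Communications of the ACM*, 22, 612–613.

Soloff, J. A., R. F. Barber, and R. Willett (2024): "Bagging Provides Assumption-free Stability," *Journal of Machine Learning Research*, 25.

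Su, F., W. Mou, P. Ding, and M. J. Wainwright (2023): "A decorrelation method for general regression adjustment in randomized experiments," ArXiv:2311.10076.

Wager, S., W. Du, J. Taylor, and R. J. Tibshirani (2016): "High-dimensional regression adjustments in randomized experiments," *Proceedings of the National Academy of Sciences*, 113, 12673–12678.

Wang, L., Z. Ye, and J. Zhao (2025): "Efficient Inference Using Large Language Models with Limited Human Data: Fine-Tuning then Rectification," preprint.

Wu, E. and J. A. Gagnon-Bartsch (2018): "The LOOP Estimator: Adjusting for Covariates in Randomized Experiments," *Evaluation Review*, 42, 458–488.

Zhang, Y., A. Chakrabortty, and J. Bradic (2023): "Double Robust Semi-Supervised Inference for the Mean: Selection Bias under MAR Labeling with Decaying Overlap," ArXiv:2104.06667.

Zrnic, T. and E. J. Candès (2024): "Cross-prediction-powered inference," *Proceedings of the National Academy of Sciences*, 121, e2322083121.

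## 8 Appendix

### 8.1 Proofs

In the setting of Section 4, write $\lambda:=1/m-1/n$. For $0\le j\le m-1$, the identities $\binom m{j+1}=\frac m{j+1}\binom{m-1}j$ and $\binom mj=\frac m{m-j}\binom{m-1}j$ give
$$\frac1{\binom m{j+1}}+\frac1{(n-m)\binom mj}=\frac{(j+1)(n-m)+m-j}{m(n-m)\binom{m-1}j}=\frac n{m(n-m)\gamma_j}. \tag{3}$$
This identity drives both the upper and the lower bound.

#### 8.1.1 Theorem 1(a)

*Proof.* We compare $\hat\theta$ with an oracle estimator and then bound the difference one interaction order at a time.

Replacing every $\hat\mu_S$ with $\mu$ turns each $\hat\theta_k$ into
$$\tilde\theta=\frac1n\sum_{i\le n}\mu(\tilde X_i)+\frac1m\sum_{i\le m}\big(M_i-\mu(\tilde X_i)\big).$$
This is unbiased, with variance $\mathrm{Var}(\mu(\tilde X))/n+E[\sigma^2(\tilde X)]/m=V/n$.

Write $W_i=(\tilde X_i,M_i^*)$. Sums over $k$ below are restricted to $\nu_k>0$, for which $r_P(k)<\infty$. For $|S|=k$, let $e_k(\tilde x;W_S)$ be $\hat\mu_S(\tilde x)-\mu(\tilde x)$ minus its mean over $\tilde x$. The Hoeffding decomposition in the training arguments gives
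$$e_k(\tilde x;W_S)=\sum_{J\subseteq S}e_{k,|J|}(\tilde x;W_J),\qquad r_P(k)=\sum_j\binom kj\|e_{k,j}\|^2,$$
where $\|\cdot\|$ is the $L^2$ norm under independent arguments. Each kernel integrates to zero in each of its arguments, including $\tilde x$. Set
$$h_j:=\sum_k\nu_k\binom kj e_{k,j}.$$

Let $D_j^u$ be the average of $h_j(\tilde X_i;W_J)$ over $i>m$ and $j$-element sets $J\subseteq\{1,\dots,m\}$. Let $D_j^a$ be the same average over $i\le m$ and sets $J\not\ni i$. Constant offsets cancel in $\hat\theta_k$, so by symmetry
$$\hat\theta-\tilde\theta=(1-\pi)\sum_{j=0}^{m-1}(D_j^u-D_j^a).$$
This has mean zero, which proves unbiasedness.

The difference is also uncorrelated with $\tilde\theta$. Terms with $j\ge1$ are orthogonal to every function of a single instance. For $j=0$, the covariance of $\tilde\theta$ with $h_0(\tilde X_i)$ equals $\mathrm{Cov}(\mu(\tilde X),h_0(\tilde X))/n$ for every $i$, so it cancels in $D_0^u-D_0^a$.

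Terms with different index sets $J\cup\{i\}$ are orthogonal. The $(n-m)\binom mj$ terms of $D_j^u$ have distinct index sets. Grouping the terms of $D_j^a$ by index set writes it as an average of $\binom m{j+1}$ orthogonal variables, each of norm at most $\|h_j\|$. By (3),
$$E\big[(\hat\theta-\tilde\theta)^2\big]\le(1-\pi)^2\sum_j\frac{n\|h_j\|^2}{m(n-m)\gamma_j}=\lambda\sum_j\frac{\|h_j\|^2}{\gamma_j}.$$
The Cauchy–Schwarz inequality and the constraints in (2) give
$$\|h_j\|^2\le\Big(\sum_kw_k\binom kj\Big)\sum_k\frac{\nu_k^2}{w_k}\binom kj\|e_{k,j}\|^2\le\gamma_j\sum_k\frac{\nu_k^2}{w_k}\binom kj\|e_{k,j}\|^2 .$$
Summing over $j$,
$$\mathrm{Var}(\hat\theta)\le\frac Vn+\lambda\sum_k\frac{\nu_k^2}{w_k}\,r_P(k). \tag{4}$$
So far we have used only that $w$ is feasible and that $\nu$ is a probability vector supported where $w_k>0$ and $r_P(k)<\infty$. For $\nu_k=r^\star w_k/r(k)$, the last sum is at most $(r^\star)^2\sum_kw_k/r(k)=r^\star$. □

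#### 8.1.2 Lemma 1

Both lower bounds rest on the following construction.

**Lemma 1.** *Fix $a,\kappa>0$ and $b_0,\dots,b_D\ge0$, and let $p(k):=a+\sum_jb_j\binom kj$. For each integer $L$ there are a nonrandom learner $\mathcal A_L$ and a random, finitely supported law $P_L$ for $(U,M^*)\in\mathbb R^2$, under which $M^*$ is a function of $U$. The law $P_L$ is defined jointly with a variable $\vartheta\sim N(0,\kappa)$, and the following hold as $L\to\infty$.*

*(i) We have $\theta(P_L)-\vartheta\to0$ in $L^2$. Also, $\mathrm{Var}_{P_L}(M^*)\to1/a$ and $r_{P_L}(k)\to1/p(k)$ in $L^1$, for each $k$. The learner's uncentered mean squared error at size $k$, averaged over $P_L$, has limit superior at most $1/p(k)+\kappa$.*

*(ii) Let $1\le m<n$, and let $T_L$ be any estimators based on $n$ draws from $P_L$, of which the first $m$ are annotated. For every $\tau>0$,*
$$\liminf_L E\min\{(T_L-\theta(P_L))^2,\tau\}\ge E\min\{s^2N^2,\tau\},$$
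*where $N$ is standard normal and*
$$\frac1{s^2}:=\Big(\frac1{na}+\frac{\lambda}{E[p(K)]}\Big)^{-1}+\frac{D+2}\kappa .$$

*Proof.* **Construction.** There are $L$ documents, indexed by $\ell$. Draw independently
$$\vartheta,c_0,\dots,c_D\sim N(0,\kappa),\qquad g_\ell\sim N(0,1/a),\qquad Z_H\sim N(0,1/b_j),$$
with one $Z_H$ for every set $H$ of $j+1$ documents. Orders $j$ with $b_j=0$ or $j>D$ are omitted. Let $y_\ell:=\vartheta+g_\ell$. For each $\ell\in H$ with $|H|=j+1$, define the *clue*
$$Y_{\ell,H}:=y_\ell+c_j+Z_H .$$
All members of $H$ have the same noise $Z_H$ in their clues.

Let $\Phi$ be the standard normal distribution function. Independently for each clue, split $\Phi(Y_{\ell,H})$ into $|H|$ *shares*, one for each member of $H$. All but one are independent and uniform on $[0,1)$, and the last makes their sum equal to $\Phi(Y_{\ell,H})$ modulo one. The full set of shares determines the clue. Any proper subset consists of independent uniforms that are independent of all the Gaussian variables.

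The share of $Y_{\ell,H}$ belonging to $\ell$ is placed in the text of $\ell$. The share belonging to each $\ell'\in H\setminus\{\ell\}$ is placed in the label of $\ell'$. Formally, using fixed Borel injections $\iota$ of Euclidean spaces into $[0,1)$, set
$$U_\ell:=\iota(\ell,\text{ text shares of }\ell),\qquad M_\ell^*:=\frac{\lfloor Ly_\ell\rfloor+\iota(y_\ell,\text{ label shares of }\ell)}L .$$
Both encodings have measurable inverses, and $|M_\ell^*-y_\ell|\le1/L$. Let $P_L$ be uniform on the $L$ pairs $(U_\ell,M_\ell^*)$.

Given a set $S$ of $k$ distinct annotated documents and the text of a document $\ell\notin S$, the learner recovers $Y_{\ell,J\cup\{\ell\}}$ for all $J\subseteq S$. It outputs
$$\hat\mu_S(U_\ell):=\frac1{p(k)}\sum_{J\subseteq S}b_{|J|}\,Y_{\ell,J\cup\{\ell\}}.$$
On all other inputs it outputs zero. This rule does not depend on the realization of $P_L$.

**Part (i).** The claims about the mean and variance of $M^*$ follow from the law of large numbers for the $g_\ell$. For distinct training documents and $\ell\notin S$,
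$$\hat\mu_S(U_\ell)-y_\ell=\frac{-a\vartheta+\sum_jb_j\binom kjc_j}{p(k)}+\frac{-ag_\ell+\sum_{J\subseteq S}b_{|J|}Z_{J\cup\{\ell\}}}{p(k)}.$$
The first term does not depend on $\ell$. It is centered and has variance at most $\kappa$, because its coefficients have absolute values summing to one. The second term is independent of the first and is iid $N(0,1/p(k))$ across $\ell\notin S$.

The exceptional event, that a training document repeats or that the test document lies in $S$, has probability $O(1/L)$ and is independent of the documents' contents. On it, the error is $-M_\ell^*$, which has bounded second moment. Together with $|M^*_\ell-y_\ell|\le1/L$, the $L^1$ law of large numbers over $\ell$ gives the remaining claims.

**Part (ii).** With probability at least $1-n^2/L$, the sampled documents are distinct. Condition on this event and on their indices. All shares of $Y_{\ell,H}$ are observed exactly when $\ell$ is sampled and every member of $H\setminus\{\ell\}$ is annotated. Up to independent noise, the data therefore consist of:

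- the values $y_\ell$ of the $m$ annotated documents;
- at each order $j$, all clues of the $\binom m{j+1}$ fully annotated sets $H$;
- at each order $j$, the single clue $Y_{\ell,H}$ for each of the $(n-m)\binom mj$ *mixed* sets $H$, which consist of $j$ annotated documents and one sampled, unannotated document $\ell$.

These observations are linear in the Gaussian variables, so the posterior of $\vartheta$ is normal with a nonrandom variance. Standardize the independent Gaussian variables. The posterior variance is then the squared length of the projection of the coefficient vector of $\vartheta$ onto the kernel of the observation map. In particular, it is at least $1/|u|^2$ for any standardized displacement $u$ that raises $\vartheta$ by one and changes no observation.

For $z,\delta_0,\dots,\delta_D\in[0,1]$, consider the following displacement, which leaves all unlisted variables fixed.

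| Variable | Change |
|---|---|
| $\vartheta$ | $1$ |
| $c_j$ | $-\delta_j$ |
| $g_\ell$, for $\ell$ annotated | $-1$ |
| $g_\ell$, for $\ell$ sampled but unannotated | $z-1$ |
| $Z_H$, for $H$ fully annotated, of order $j$ | $\delta_j$ |
| $Z_H$, for $H$ mixed, of order $j$ | $\delta_j-z$ |

An annotated $y_\ell$ is unchanged, and a sampled, unannotated $y_\ell$ moves by $z$. Every observed clue is therefore unchanged. The squared standardized length is
$$|u|^2=\frac{1+\sum_j\delta_j^2}\kappa+ma+(n-m)a(1-z)^2+\sum_jb_j\Big[\binom m{j+1}\delta_j^2+(n-m)\binom mj(z-\delta_j)^2\Big].$$

The first term is at most $(D+2)/\kappa$. For $j<m$, identity (3) shows that the minimum of the bracket over $\delta_j\in[0,z]$ is $z^2(n-m)\pi\gamma_j$. For $j\ge m$, the choice $\delta_j=z$ gives zero, which agrees with $\gamma_j=0$. With $\Gamma:=\sum_jb_j\gamma_j=E[p(K)]-a$, the terms after the first become
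$$ma+(n-m)\big[a(1-z)^2+\pi\Gamma z^2\big].$$
At $z=a/(a+\pi\Gamma)$, this equals
$$\frac{ma(a+\Gamma)}{a+\pi\Gamma}=\Big(\frac1{na}+\frac\lambda{a+\Gamma}\Big)^{-1}.$$
Hence the posterior variance of $\vartheta$ is at least $s^2$.

Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. It follows that
$$E\min\{(T_L-\vartheta)^2,\tau\}\ge(1-n^2/L)\,E\min\{s^2N^2,\tau\}.$$
The truncated loss is Lipschitz, so by (i) we may replace $\vartheta$ with $\theta(P_L)$ in the limit. □

#### 8.1.3 Theorem 1(b)

*Proof.* Part (a) gives the upper bound. For the lower bound, let $p^\circ(k)=\sum_{j\le m}\beta_j\binom kj$ solve (1), and note that $\beta_0\ge1/r(0)\ge1/v$. For $\epsilon>0$, apply Lemma 1 with $D=m$ and
$$a=\frac{1+\epsilon}v,\qquad b_0=(1+\epsilon)\Big(\beta_0-\frac1v\Big),\qquad b_j=(1+\epsilon)\beta_j\quad(j\ge1).$$
Then $p=(1+\epsilon)p^\circ$, so $1/a<v$ and $1/p(k)<r(k)$ for every $k\le m$.

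Take $X$ to be constant. Since $\sigma^2=0$ under $P_L$, we have $V(P_L)=\mathrm{Var}_{P_L}(M^*)$. By Lemma 1(i), $P_L$ belongs to $\mathcal P_L:=\mathcal P(\mathcal A_L,v,r)$ with probability tending to one. Every estimator $T_L$ satisfies
$$\sup_{P\in\mathcal P_L}E_P\big[(T_L-\theta)^2\big]\ge E\min\{(T_L-\theta(P_L))^2,\tau\}-\tau\Pr(P_L\notin\mathcal P_L).$$
Apply this to estimators within $1/L$ of the infimum. By Lemma 1(ii), the minimax value is at least $E\min\{s^2N^2,\tau\}$. Letting $\tau\to\infty$ and then $\kappa\to\infty$ gives the lower bound
$$\frac1{na}+\frac\lambda{E[p(K)]}=\frac1{1+\epsilon}\Big(\frac vn+\lambda r^\star\Big).$$
Finally, let $\epsilon\to0$. □

#### 8.1.4 Corollary 1

*Proof.* (i) Consider the line through the values of $1/r$ at $\lfloor k^\star\rfloor$ and $\lfloor k^\star\rfloor+1$. It majorizes $1/r$ by concavity, and it has nonnegative slope and intercept. It is thus feasible in (1), with objective equal to the interpolated value at $k^\star$.

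Now let $w$ be the law on these two integers with mean $k^\star$. Each sequence $k\mapsto\binom kj$ is convex. Jensen's inequality for its piecewise linear interpolation gives $\sum_kw_k\binom kj\le E\binom Kj=\gamma_j$. So $w$ is feasible in (2), with the same objective, and both are optimal.

Because $\binom kj$ is nondecreasing in $k$, the point mass at $\lfloor k^\star\rfloor$ is also feasible. The variance bound follows from (4).

(ii) The sequence $1/r$ is feasible in (1) and lies below every feasible sequence.

(iii) The constraints are $\beta_0\ge1/v$ and $\sum_j\beta_j\binom kj\ge1/r(k)$. Start from $\beta_0=1/v$. Raising $\beta_j$ supplies the remaining $1/r(k)-1/v$ at unit cost $\gamma_j/\binom kj$, and the smallest such cost is $1/\Lambda_k$. □

#### 8.1.5 Theorem 2

*Proof.* We represent the estimator, bound its distance from an oracle, show that the two are orthogonal, and then account for finite $G$. Let $\mathcal D:=(\tilde X_i,M_i^*)_{i\le n}$, $\omega_i:=\omega(X_i)$, and $\xi_i:=A_i/\pi_i-1$. Given $\mathcal D$, the pairs $(A_i,B_i)$ are independent, and $B_i=1$ with probability $q_i:=\pi_i/(2-\pi_i)$.

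**Step 1.** The pseudo-outcome from a single draw equals
$$M_i^*+\zeta_i\big(M_i^*-\hat\mu_{-i}(\tilde X_i)\big),\qquad \zeta_i:=(1-B_i)(2A_i/\pi_i-1).$$
Given $\mathcal D$, we have $P(A_i=1\mid B_i=0)=\pi_i/2$. Direct calculation then gives
$$E[\zeta_i\mid B_i,\mathcal D]=0,\qquad E[\zeta_i\mid A_i,\mathcal D]=\xi_i,\qquad E[\zeta_i^2\mid\mathcal D]=2\omega_i .$$
Since $\hat\mu_{-i}$ does not involve $B_i$, the exact average over draws is
$$\hat\psi_i^{(\infty)}=M_i^*+\xi_i\big(M_i^*-\bar\mu_{-i}(\tilde X_i)\big).$$

**Step 2.** Condition on $\mathcal D$. Let $\chi_i$ and $\chi_i'$ be $A_i$ and $B_i$ standardized to mean zero and variance one. Then $\xi_i=\sqrt{\omega_i}\,\chi_i$, and
$$E[\chi_i'\mid A_i]=\sqrt{\frac{q_i(1-\pi_i)}{\pi_i(1-q_i)}}\ \chi_i=2^{-1/2}\chi_i .$$
The products $\chi_J:=\prod_{i\in J}\chi_i$ form an orthonormal basis for functions of $A$, and the products $\chi_J'$ do so for functions of $B$.

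Let $e_i$ be any function of $(B_l)_{l\ne i}$, with expansion $e_i=\sum_{J\not\ni i}c_{i,J}\chi_J'$. Then
$$\bar e_i:=E[e_i\mid A]=\sum_{J\not\ni i}2^{-|J|/2}c_{i,J}\chi_J .$$
Collecting the coefficient of each $\chi_H$ and applying Cauchy–Schwarz,
$$\begin{aligned}E\Big[\Big(\sum_i\xi_i\bar e_i\Big)^2\Big]&=\sum_{H\neq\emptyset}2^{-(|H|-1)}\Big(\sum_{i\in H}\sqrt{\omega_i}\,c_{i,H\setminus\{i\}}\Big)^2\\&\le\sum_i\sum_{J\not\ni i}(|J|+1)2^{-|J|}\omega_ic_{i,J}^2\ \le\ \sum_i\omega_iE[e_i^2].\end{aligned} \tag{5}$$
The last step uses $(j+1)2^{-j}\le1$ for integers $j\ge0$.

Now take $e_i=(f-\hat\mu_{-i})(\tilde X_i)$ for a function $f$ with $R_f<\infty$, and remove the conditioning. Let
$$s_j:=\frac1nE\sum_i\sum_{J\not\ni i,\ |J|=j}\omega_ic_{i,J}^2,$$
so that $R_f=\sum_js_j$ and $\bar R_f=\sum_j2^{-j}s_j$. If $\bar R_f>0$, the weights $2^{-j}s_j/\bar R_f$ form a probability law under which $2^j$ has mean $R_f/\bar R_f$. By Jensen's inequality, $j$ has mean at most $\log_2(R_f/\bar R_f)$ under this law. If $\bar R_f=0$, all $s_j$ vanish.

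Since $\hat\psi_i^{(\infty)}-\psi_i^f=\xi_i\bar e_i$, the oracle $\tilde\theta_f:=n^{-1}\sum_i\psi_i^f$ satisfies
$$nE\big[(\hat\theta^{(\infty)}-\tilde\theta_f)^2\big]\le\sum_j(j+1)2^{-j}s_j\le\min\Big\{R_f,\ \bar R_f\big(1+\log_2(R_f/\bar R_f)\big)\Big\}. \tag{6}$$

**Step 3.** Take $f=\mu$ and $\varepsilon_l:=M_l^*-\mu(\tilde X_l)$, so that $\psi_l^\mu=M_l^*+\xi_l\varepsilon_l$. Given $\mathcal D$ and $(A_l)_{l\ne i}$, the variable $\bar e_i$ is fixed and $\xi_i$ has mean zero. Hence $E[\xi_i\bar e_i]=0$, and $E[\psi_l^\mu\xi_i\bar e_i]=0$ for $l\neq i$.

For $l=i$, the expectation reduces to $E[\omega_i\varepsilon_i\bar e_i]$. This is zero because $\bar\mu_{-i}$ is independent of instance $i$ and $E[\varepsilon_i\mid\tilde X_i]=0$. Therefore
$$n\,\mathrm{Var}(\hat\theta^{(\infty)})=V+nE\big[(\hat\theta^{(\infty)}-\tilde\theta_\mu)^2\big],$$
and (6) proves the bound for $G=\infty$.

**Step 4.** Given $\mathcal D$ and $B$, the $\zeta_i$ are independent and centered, and all fits are fixed. A single draw is thus unbiased, with
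$$n\,\mathrm{Var}(\hat\theta^{(1)})=\mathrm{Var}(M^*)+2\big(E[\omega(X)\sigma^2(\tilde X)]+R\big)\le2(V+R).$$
The draws are conditionally iid with mean $\hat\theta^{(\infty)}$, so
$$\mathrm{Var}(\hat\theta^{(G)})=\Big(1-\frac1G\Big)\mathrm{Var}(\hat\theta^{(\infty)})+\frac1G\mathrm{Var}(\hat\theta^{(1)})\le\Big(1+\frac1G\Big)\frac{V+R}n .$$
□

#### 8.1.6 Theorem 3

*Proof.* We place the construction of Lemma 1 on a region where $\pi$ and $t$ are nearly constant.

The support of the law of $(\pi(X),t(X))$ contains a point $(\pi_0,t_0)$ with $0<\pi_0<1$ and $t_0>1/(2-\pi_0)$. Fix
$$1<C<\frac{1+t_0}{1+1/(2-\pi_0)}.$$
For small $\delta>0$, let $F:=\{x:|\pi(x)-\pi_0|\le\delta,\ |t(x)-t_0|\le\delta\}$, and let $\rho:=P(X\in F)>0$. Let $\bar\pi$, $\bar\omega$, and $\bar q$ be the means of $\pi(X)$, $\omega(X)$, and $t(X)\pi(X)$ given $X\in F$.

Apply Lemma 1 with $D=1$, $a=1$, $b_0=0$, $b_1=1/(n\rho\pi_0)$, and $\kappa=n^{-1/2}$. Given $X$, draw $(U,M^*)$ from $P_L$ if $X\in F$, and set $(U,M^*)=(0,0)$ otherwise. Draw $A$ independently with probability $\pi(X)$. The learner outputs zero outside $F$. Inside $F$, it applies $\mathcal A_L$ to the training instances that lie in $F$. Assumption 1 holds, and $\theta=\rho\,\theta(P_L)$.

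We now average over the random law $P_L$, taking limits first in $L$ and then in $n$. Since $V\le E[M^{*2}]$, Lemma 1(i) gives
$$\limsup_n\limsup_L E[V]\le\rho .$$
The number of retained instances in $F$ other than the first instance is $\mathrm{Binomial}(n-1,\rho\bar q)$. Lemma 1(i) and bounded convergence give
$$\limsup_n\limsup_LE[R(t)]\le\frac{\rho\,\bar\omega}{1+\bar q/\pi_0}.$$

For the risk, condition on all $(X_i,A_i)$. Let $n'$ instances lie in $F$, of which $m'$ are annotated. When $1\le m'<n'$, Lemma 1(ii) applies with these counts. Letting $\tau\to\infty$, the conditional risk of any estimators $T_L$ has limit inferior at least $\rho^2s^2$.

In probability, $n'/n\to\rho$ and $m'/n'\to\bar\pi$. The corresponding $E[p(K)]$ tends to $1+\bar\pi/(\pi_0(2-\bar\pi))$, and $(D+2)/\kappa=o(n)$. By Fatou's lemma,
$$\liminf_n\liminf_L\ \inf_T\ nE\big[(T-\theta)^2\big]\ge\rho+\frac{\rho\,(1-\bar\pi)/\bar\pi}{1+\bar\pi/(\pi_0(2-\bar\pi))}.$$

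Subtract the bounds for $E[V]$ and $C\,E[R(t)]$, and divide by $\rho$. As $\delta\to0$, the result tends to
$$\frac{1-\pi_0}{\pi_0}\Big[\frac1{1+1/(2-\pi_0)}-\frac C{1+t_0}\Big]>0 .$$
Fix $\delta$ small, then take $n$ large, and then $L$ large. For every estimator, $nE[(T-\theta)^2]-V-C\,R(t)$ has a positive average over $P_L$. It is therefore positive at some realization. □

#### 8.1.7 Theorem 4

*Proof.* By the Lindeberg–Feller theorem, $\sqrt{n/V_f}\,(\tilde\theta_f-\theta)\to_d N(0,1)$. The right side of (6) is $o(V_f)$, because $x\log(1/x)\to0$ as $x\to0$.

Next, $V\le V_f$ and $R\le2R_f+2V_f=O(V_f)$. Step 4 of the proof of Theorem 2 gives
$$nE\big[(\hat\theta^{(G)}-\hat\theta^{(\infty)})^2\big]\le\frac{2(V+R)}G=o(V_f).$$
Slutsky's theorem yields the normal limit.

For the variance estimator, $\hat\psi_i$ has conditional mean $\hat\psi_i^{(\infty)}=\psi_i^f+\xi_i\bar e_i$ given $\mathcal D$ and $A$. The moments in Step 1 of the same proof then give
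$$E\big[(\hat\psi_i-\psi_i^f)^2\big]\le\bar R_f+\frac{2(V+R)}G=o(V_f).$$
Let $\tilde V$ be the empirical variance of the $\psi_i^f$. The empirical standard deviation is a seminorm, so
$$\big(\hat V^{1/2}-\tilde V^{1/2}\big)^2\le\frac1n\sum_i(\hat\psi_i-\psi_i^f)^2=o_p(V_f).$$
Finally, Lindeberg's condition implies $n^{-1}\sum_i(\psi_i^f-\theta)^2/V_f\to_p1$, and $(\tilde\theta_f-\theta)^2=O_p(V_f/n)$. Hence $\tilde V/V_f\to_p1$, and so $\hat V/V_f\to_p1$. □
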